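# OPTIMAL QUERY COMPLEXITY OF PREFERENCE-BASED ROBUST REINFORCEMENT LEARNING WITH NONLINEAR PARAMETRIC REWARDS AND ERROR-FREE POLICY COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast pairwise comparisons can remove reward ambiguity when the reward is nonlinear in its $d$ unknown parameters. The dynamics are known, the decision-maker compares finite mixtures of policies by expected return without response error, and two reference policies fix the scale of the reward. For every reward model that is uniformly smooth of order $s$ in its parameters, we construct queries under which the ambiguity set of return functions contracts exponentially. As $\varepsilon\to0$ with $d$ and $s$ fixed, the worst-case number of comparisons needed for an $\varepsilon$-optimal max–min policy is $\Theta((d+d^2/s^2)\log(1/\varepsilon))$, with absolute constants. The order known for linear rewards therefore survives exactly when $s$ is at least of order $\sqrt d$. For Lipschitz models we find the exact leading term, $\frac12d(d+2)\log_2(1/\varepsilon)$. The lower bounds hold for adaptive randomized methods with any final decision rule. Our results concern the number of comparisons, not computation time.

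## 1 INTRODUCTION

Reinforcement learning (RL) needs a reward that expresses the goals of a decision-maker (DM). Preference-based RL infers this reward from comparisons (Christiano et al., 2017). When comparisons are few and reliable, one can retain every reward that agrees with them and optimize against the worst one. This approach, preference-based robust reinforcement learning (PbRRL), combines preference robust optimization (Armbruster & Delage, 2015) with adaptive polyhedral elicitation (Toubia et al., 2004).

Its main attraction is exponential convergence. For rewards linear in $d$ parameters, the Vertical Cutting Method for a Cuboid (VCMC) of Anonymous (2026) gives an $\varepsilon$-optimal robust policy after $O(d\log(1/\varepsilon))$ comparisons, provided that its cuts can be realized by queries. Wei et al. (2026) prove exponential contraction for linear utilities and for piecewise-linear utilities, which are also linear in their parameters. Anonymous (2026) leaves nonlinear reward models, such as neural networks, to future work.

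Existing guarantees for general reward classes use noisy trajectory comparisons and are polynomial in $1/\varepsilon$ and in the eluder dimension (Chen et al., 2022; Wang et al., 2023). That dimension can be exponential in $d$. We ask whether error-free comparisons give exponential convergence for all smooth parametric rewards, and at what rate. Table 1 summarizes the answer.

**Table 1:** Comparisons needed for accuracy $\varepsilon\to0$. The feedback models differ between rows.

| Reward model | Feedback | Number of comparisons | Reference |
|---|---|---|---|
| Linear | Error-free, prescribed cuts | $O(d\log\frac1\varepsilon)$ | Anonymous (2026); Wei et al. (2026) |
| General class | Noisy, trajectories | Polynomial in $1/\varepsilon$ and eluder dimension | Chen et al. (2022); Wang et al. (2023) |
| Lipschitz, normalized | Error-free, policy mixtures | $(\frac{d(d+2)}2+o(1))\log_2\frac1\varepsilon$ | This paper |
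| Smooth of order $s$ | Error-free, policy mixtures | $\Theta((d+\frac{d^2}{s^2})\log\frac1\varepsilon)$ | This paper |

Leaving the linear model creates two difficulties.

**Challenge 1: How can a nonlinear ambiguity set be cut?** A comparison imposes a linear constraint on the return function. In general no comparison bisects a given coordinate of the parameter, and the ambiguity set need not be convex or connected. We therefore cut in the space of return functions. We first confine the unknown function to a neighborhood of a low-dimensional subspace, and then bisect a cuboid in a linear image of that subspace.

**Challenge 2: How much does nonlinearity cost?** About $d\log_2(1/\varepsilon)$ bits describe a Lipschitz model to accuracy $\varepsilon$, so one might expect this many comparisons to suffice. They do not. Digits of the parameter that are irrelevant to the decision can mask the relevant ones in every comparison, and the agent must learn them as well.

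Our contributions, all for error-free comparisons between policy mixtures, are the following.

- We give a deterministic method that uses $O((d+d^2/s^2)\log(1/\varepsilon)+d^2\log(2ds\Lambda))$ comparisons for every model with smoothness of order $s$ and scale $\Lambda$. It makes the minimax-regret policy $\varepsilon$-optimal. If the reward is normalized, it does the same for the max–min policy.
- For normalized Lipschitz models, we give a second method that uses $(\frac12d(d+2)+o(1))\log_2(1/\varepsilon)$ comparisons.
- We prove worst-case lower bounds as $\varepsilon\to0$. They match the first bound up to an absolute constant and the second in its leading term.
- We show that mixtures are necessary in the worst case. Comparisons of single trajectories can require order $\varepsilon^{-d/s}$ queries.

The closest mathematical precedents come from signal recovery. Adaptive one-bit measurements recover sparse vectors exponentially fast (Baraniuk et al., 2017). Liu et al. (2020) study one-bit recovery for Lipschitz models in the Euclidean norm, whereas policy optimization needs control over all policies at once. Arbitrary binary measurements achieve the metric entropy (Krieg et al., 2025), and our lower bound shows how far linear comparisons fall short of it. Finite-dimensional sets also admit linear embeddings with Hölder inverses (Hunt & Kaloshin, 1999; Robinson, 2009). Combined with bisection, such embeddings already give the order $d^2\log(1/\varepsilon)$ for a fixed normalized Lipschitz model, and our Lemma 3.2 is a finite-scale version of their argument. To our knowledge, the adaptive lower bound, the exact Lipschitz constant and the dependence on smoothness are new.

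Section 2 formulates the problem and states the main theorem. Section 3 develops the cutting methods, and Section 4 gives the lower bounds. All proofs are in Appendix B.

## 2 PbRRL WITH NONLINEAR REWARDS

Logarithms are to base 2. The letter $C$ denotes absolute constants, and $[n]=\{1,\dots,n\}$.

### 2.1 Markov Decision Process with Policy Comparisons

Consider a Markov decision process (MDP) with finite horizon $T$, discount factor $\gamma\in[0,1]$, known dynamics, and arbitrary state and action spaces. The reward belongs to a known family $\{r_\theta:\theta\in\Theta_0\}$, where $\Theta_0=[0,1]^d$. The true parameter $\theta^\star$ is unknown. Write

$$J_\theta(\pi)=\mathbb E_\pi\Big[\sum_{t=0}^{T-1}\gamma^tr_\theta(S_t,A_t,S_{t+1})\Big],\qquad \mathrm{SubOpt}(\pi)=\max_{\pi'\in\Pi}J_{\theta^\star}(\pi')-J_{\theta^\star}(\pi).$$

The policy class $\Pi$ is closed under finite mixtures, in which one component is drawn at the start of the episode. We assume that optima over $\Pi$ are attained. For $g:\Pi\to\mathbb R$, let $\|g\|=\sup_\pi|g(\pi)|$.

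**Assumption 2.1 (smoothness of order $s$).** There are an integer $s\ge1$ and a scale $\Lambda\ge1$ such that each map $\theta\mapsto J_\theta(\pi)$ is $C^{s-1}$ and, for every direction $h$ with $\|h\|_\infty\le1$,

$$|\partial_h^kJ_\theta(\pi)|\le k!\,\Lambda^k\quad(0\le k<s),\qquad |\partial_h^{s-1}J_\theta(\pi)-\partial_h^{s-1}J_{\theta'}(\pi)|\le s!\,\Lambda^s\|\theta-\theta'\|_\infty .$$

It suffices that $Tr_\theta$ satisfy these bounds at every transition. No regularity in states or actions is required. After a change of units, a neural network with bounded inputs and $d$ bounded weights satisfies the assumption with $s=1$ if its activations are Lipschitz. If they are smooth, it satisfies the assumption for every $s$, with a suitable $\Lambda$.

### 2.2 Pairwise Comparison Ambiguity Set

A query is a pair $(\pi^A,\pi^B)\in\Pi^2$, which may depend on earlier responses. It is the sequential counterpart of a comparison between lotteries.

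**Assumption 2.2 (no response error).** The response $\sigma\in\{\pm1\}$ satisfies $\sigma\,(J_{\theta^\star}(\pi^A)-J_{\theta^\star}(\pi^B))\ge0$. Ties may be broken arbitrarily.

After $N$ queries, the ambiguity set is

$$\Theta_N=\{\theta\in\Theta_0:\ \sigma_i(J_\theta(\pi_i^A)-J_\theta(\pi_i^B))\ge0,\ i\in[N]\}.\tag{1}$$

It is compact and contains $\theta^\star$. Comparisons cannot reveal the origin or the unit of the reward. As is usual in preference robust optimization, we fix both when using the max–min criterion.

**Assumption 2.3 (normalization).** There are known policies $\pi^0,\pi^1$ with $J_\theta(\pi^0)=0$ and $J_\theta(\pi^1)=-1$ for all $\theta$.

These may represent doing nothing and paying a unit cost. When Assumption 2.3 is not imposed, $\pi^0$ denotes any fixed policy. In both cases, define

$$f_\theta=\tfrac12\big(J_\theta-J_\theta(\pi^0)\big),\qquad \Delta(\theta,\theta')=\min_{\lambda\in[0,1]}\|\lambda f_\theta-(1-\lambda)f_{\theta'}\|.\tag{2}$$

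Thus $\Delta$ measures disagreement up to a change of origin and unit. Every cut used below is realized by an actual query.

**Lemma 2.4.** Under Assumption 2.2, for any policies $\pi_1,\dots,\pi_n$ and any $a\in\mathbb R^n$, one query yields a sign $\sigma$ such that $\sigma\sum_ia_if_\theta(\pi_i)\ge0$ throughout the updated ambiguity set. If Assumption 2.3 also holds, the same is true for $\sum_ia_iJ_\theta(\pi_i)-t$, for any $t\in\mathbb R$.

### 2.3 Robust Policies and Their Query Complexity

The max–min policy and the minimax-regret policy are

$$\hat\pi_{\rm rob}\in\arg\max_\pi\min_{\theta\in\Theta_N}J_\theta(\pi),\qquad \hat\pi_{\rm reg}\in\arg\min_\pi\max_{\theta\in\Theta_N}\Big(\max_{\pi'}J_\theta(\pi')-J_\theta(\pi)\Big).$$

Let $N^\star(d,s,\varepsilon)$ be the least $N$ with the following property. For every MDP and reward model satisfying Assumptions 2.1–2.3 with $\Lambda=1$, some deterministic rule asks at most $N$ queries and always ensures $\mathrm{SubOpt}(\hat\pi_{\rm rob})\le\varepsilon$. The rule may depend on the model and on $\varepsilon$.

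**Theorem 2.5.** *For all integers $d,s\ge1$,*

$$\frac14\Big(d+\frac{d^2}{s^2}\Big)\le\liminf_{\varepsilon\to0}\frac{N^\star(d,s,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N^\star(d,s,\varepsilon)}{\log(1/\varepsilon)}\le C\Big(d+\frac{d^2}{s^2}\Big).$$

*For Lipschitz models,*

$$\lim_{\varepsilon\to0}\frac{N^\star(d,1,\varepsilon)}{\log(1/\varepsilon)}=\frac{d(d+2)}2 .$$

The upper bounds follow from Theorems 3.3–3.5, and the lower bounds from Theorem 4.2. In particular, the optimal worst-case error for Lipschitz models after $N$ comparisons is $2^{-(2+o(1))N/(d(d+2))}$.

## 3 CUTTING METHODS IN THE SPACE OF RETURNS

### 3.1 Generation of the Approximating Subspace

We first choose $n$ test policies whose returns determine the return function to the required accuracy. Their returns form a vector $y(\theta)\in\mathbb R^n$, which by Taylor's theorem lies near one of $M$ polynomial pieces. The next lemma confines such a vector to a small subspace at a cost logarithmic in $M$. A *sign query* on $y$ specifies $a\in\mathbb R^n$ and returns $\sigma\in\{\pm1\}$ with $\sigma\langle a,y\rangle\ge0$.

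**Lemma 3.1.** *Let $p_1,\dots,p_M:\mathbb R^d\to\mathbb R^n$ be polynomial maps of degree less than $s$. Let $0<\eta\le1$ and $R=(8s)^d$. Let $Y$ consist of all $y$ with $\|y\|_2\le\sqrt n$ and $\|y-p_j(\theta)\|_2\le\eta$ for some $j,\theta$. There is a deterministic procedure that asks at most $C\log(RM/\eta)$ sign queries and outputs a subspace $W$ such that*

$$\dim W\le CR^8\log(2M/\eta),\qquad \mathrm{dist}_2(y,W)\le400R\sqrt n\,\eta$$

*for every $y\in Y$ consistent with the responses.*

The procedure keeps, for each piece, a bound on the distance from $y$ to $W$ that is valid if $y$ is near that piece. Directions shared by many pieces are added to $W$ without any query. The remaining parts of most pairs of pieces are then separated by a constant angle, so a few queries improve almost all the bounds at once. A related dichotomy between heavy subspaces and well-spread vectors is used for point location by Hopkins et al. (2020).

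### 3.2 Algorithm: Subspace Cutting Method

Once $W$ is known, only $\dim W$ of the test policies matter. We map their returns linearly into $\mathbb R^{4d+2}$ and bisect a cuboid there, as VCMC does in parameter space.

**Lemma 3.2.** *Let $v:\Theta_0\to[-1,1]^k$ be $\Lambda$-Lipschitz for the sup norms, with $\Lambda\ge1$, and let $0<\alpha\le1$. There is a deterministic procedure that asks at most $Cd\log(2k\Lambda/\alpha)$ sign queries on $v(\theta^\star)$, after which any two consistent parameters satisfy $\|\lambda v(\theta)-(1-\lambda)v(\theta')\|_\infty\le\alpha$ for some $\lambda\in[0,1]$.*

> **Algorithm 1: Subspace Cutting Method**
>
> **Input:** Reward model and accuracy $\varepsilon$. Tolerances are specified in Appendix B.4.
>
> **Step 1:** Choose test policies $\pi_1,\dots,\pi_n$ and set $y(\theta)=(f_\theta(\pi_i))_{i\in[n]}$.
>
> **Step 2:** Approximate $y$ by Taylor polynomials on $M$ cubes. Apply Lemma 3.1 to obtain $W$.
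>
> **Step 3:** Choose $\dim W$ coordinates that control the sup norm on $W$. Apply Lemma 3.2 to these coordinates of $y$.
>
> **Output:** The ambiguity set (1).

### 3.3 Convergence of the Ambiguity Set

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for every $0<\varepsilon\le1/2$, Algorithm 1 asks*

$$N\le C\Big[\Big(d+\frac{d^2}{s^2}\Big)\log\frac1\varepsilon+d^2\log(2ds\Lambda)\Big]$$

*queries and ensures $\Delta(\theta,\theta')\le\varepsilon$ for all $\theta,\theta'\in\Theta_N$.*

The factor $d/s$ enters twice. There are $n=\varepsilon^{-O(d/s)}$ test policies, and approximating their returns to accuracy $\varepsilon/\mathrm{poly}(n)$ takes $(n/\varepsilon)^{O(d/s)}$ pieces.

For the exact Lipschitz constant, we use a smaller test set and cut at quantiles of random projections. Almost every query then yields almost a full bit.

**Theorem 3.4.** *Under Assumptions 2.1–2.3 with $s=1$, there is a deterministic rule that asks at most*

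$$\Big(\frac{d(d+2)}2+o(1)\Big)\log\frac1\varepsilon$$

*queries and ensures $\|J_\theta-J_{\theta'}\|\le\varepsilon$ for all $\theta,\theta'\in\Theta_N$. The term $o(1)$ tends to zero with $\varepsilon$, uniformly over models with given $d$ and $\Lambda$.*

### 3.4 Convergence of the Learned Robust Policy

**Theorem 3.5.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *If $\|J_\theta-J_{\theta'}\|\le\varepsilon$ on $\Theta_N^2$, then $\mathrm{SubOpt}(\hat\pi_{\rm rob})\le\varepsilon$.*
2. *If $\Delta\le\varepsilon$ on $\Theta_N^2$, then $\mathrm{SubOpt}(\hat\pi_{\rm reg})\le12\varepsilon$.*
3. *If $\Delta\le\varepsilon$ on $\Theta_N^2$ and Assumption 2.3 holds, then $\|J_\theta-J_{\theta'}\|\le8\varepsilon$ on $\Theta_N^2$, and hence $\mathrm{SubOpt}(\hat\pi_{\rm rob})\le8\varepsilon$.*

For example, fix a network with smooth activations, bounded inputs and $d$ bounded weights, and take $s=\lceil\sqrt d\,\rceil$. Then $\hat\pi_{\rm reg}$ is $\varepsilon$-optimal after $Cd\log(1/\varepsilon)$ comparisons plus a number independent of $\varepsilon$.

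## 4 LOWER BOUNDS

Our hard instances are one-step MDPs. In the main instance, the leading digits of $\theta$ select one good action among $n$. The later digits perturb the rewards of all $n$ actions by a relative amount of about $n^{-1/2}$. This never changes the optimal action, but it hides that action in large mixtures.

A *threshold tree* is a binary decision tree whose nodes test inequalities $\langle a,y\rangle\ge c$. Let $e_i$ be the $i$-th standard basis vector.

**Lemma 4.1.** *There is an absolute constant $C_1$ with the following property. Let $n\ge16$, $1\le t\le n$ and $K\ge C_12^t\log(2nK)$ be integers, and put $\kappa=C_1\sqrt{t\log(2n)/n}$. There are vectors $\xi_{ik}\in[-\kappa,\kappa]^n$, for $i\in[n]$ and $k\in[K]$, such that every threshold tree of depth at most $t+\lfloor\log(n/16)\rfloor$ outputs $i$ on input $e_i+\xi_{ik}$ for at most a quarter of the pairs $(i,k)$.*

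The two costs add. The first $t$ queries reveal little about $i$, and about $\log n$ more are needed afterwards.

**Theorem 4.2.** *Fix $d,s\ge1$. For every sufficiently small $\varepsilon$, there is an instance satisfying Assumptions 2.1–2.3 with $\Lambda=1$ for which the following holds. Any adaptive randomized method that asks at most $N$ queries, and for every $\theta^\star$ outputs an $\varepsilon$-optimal policy with probability at least $1/2$, has*

$$N\ge\Big(\max\Big\{\frac d2,\ \frac{d(d+2s)}{2s^2}\Big\}-o(1)\Big)\log\frac1\varepsilon .$$

The last result explains why we compare mixtures.

**Proposition 4.3.** *Fix $d,s\ge1$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some one-step instance satisfying the same assumptions has the following property. If each query involves at most $k$ distinct actions, a method with the guarantee of Theorem 4.2 needs at least $c\,\varepsilon^{-d/s}/k$ queries.*

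Comparisons of single trajectories are the case $k=2$.

## 5 CONCLUSION

With error-free comparisons between policy mixtures, exponential convergence of PbRRL does not require a linear reward. Lipschitz dependence on finitely many parameters is enough. Each further bit of accuracy asymptotically costs $\Theta(d+d^2/s^2)$ comparisons in the worst case, and exactly $d(d+2)/2$ for normalized Lipschitz models.

Our methods may use large mixtures and exponential computation, and they rely on the DM to resolve very small differences. The hard instances depend on $\varepsilon$. We do not know whether a fixed ReLU architecture can force the quadratic cost, or what the exact constant is for $s\ge2$.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## A STANDARD TOOLS

**Fact A.1** (barycentric spanners; Awerbuch & Kleinberg, 2008). Let $U$ be a $k$-dimensional space of bounded functions on a set, with $k\ge1$. There are points $x_1,\dots,x_k$ such that $\sup|u|\le2k\max_i|u(x_i)|$ for all $u\in U$.

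To see this, choose $k$ evaluation vectors whose absolute determinant is at least half the supremum, and apply Cramer's rule.

**Fact A.2** (Warren, 1968; Goldberg & Jerrum, 1995). If $m\ge v$, then $m$ real polynomials of degree at most $k$ in $v$ variables, where $k\ge1$, realize at most $(8ekm/v)^v$ sign vectors in $\{-,0,+\}^m$.

For a family of sets $\mathcal F$, let $\Gamma(q)$ be the largest number of subsets that it induces on $q$ points. The families used below are semialgebraic, so the measurability conditions in the next two facts hold.

**Fact A.3** (Blumer et al., 1989). Suppose every set in $\mathcal F$ has probability at least $\alpha$, and $q\ge8/\alpha$. Then $q$ independent samples miss some set of $\mathcal F$ with probability at most $2\Gamma(2q)2^{-\alpha q/2}$.

**Fact A.4** (symmetrization and the maximal inequality; see Boucheron et al., 2013). For independent $X_1,\dots,X_q$, not necessarily identically distributed,

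$$\mathbb E\sup_{F\in\mathcal F}\frac1q\sum_{i=1}^q\big(\mathbf 1\{X_i\in F\}-\mathbb P(X_i\in F)\big)\le2\sqrt{2\ln\Gamma(q)/q}.$$

**Fact A.5** (Taylor's theorem). Under Assumption 2.1, $\|f_\theta\|\le1$, and both $J_\theta$ and $f_\theta$ are $\Lambda$-Lipschitz in $\theta$. For $0<u\le1$, the set $\Theta_0$ is a union of at most $(2\Lambda u^{-1/s})^d$ cubes, on each of which $f_\theta$ is within $u$ of a polynomial in $\theta$ of degree less than $s$. The coefficients are bounded functions on $\Pi$.

Indeed, $f_\theta$ satisfies the bounds of Assumption 2.1, so its Taylor remainder on a cube of side $x$ is at most $(\Lambda x)^s$. We write $D$ for the number of monomials of degree less than $s$ in $d$ variables. It satisfies

$$D\le\min\{s^d,(d+1)^{s-1}\}.\tag{3}$$

## B PROOFS

### B.1 Proof of Lemma 2.4

We have

$$2\sum_ia_if_\theta(\pi_i)=\sum_ia_iJ_\theta(\pi_i)-\Big(\sum_ia_i\Big)J_\theta(\pi^0).$$

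The coefficients on the right sum to zero, so their positive and negative parts have equal mass. Normalize these parts to obtain mixtures $\pi^A$ and $\pi^B$. The expression is then a positive multiple of $J_\theta(\pi^A)-J_\theta(\pi^B)$. If all coefficients vanish, compare $\pi^0$ with itself. Under Assumption 2.3, use $J_\theta=2f_\theta$ and $-t=tJ_\theta(\pi^1)$. ∎

### B.2 Proof of Lemma 3.1

Put $\eta'=400R\sqrt n\,\eta$. We maintain a subspace $W$, the orthogonal projector $P$ onto $W^\perp$, and numbers $b_1,\dots,b_M$ with the following invariant:

$$y\in Y\text{ is consistent and }\|y-p_j(\theta)\|_2\le\eta\text{ for some }\theta\quad\Longrightarrow\quad\|Py\|_2\le b_j.\tag{4}$$

Initially $W=\{0\}$ and $b_j=\sqrt n$. Call $j$ *active* if $b_j>\eta'$. We stop when no index is active, and (4) then gives the distance bound. Otherwise let $\Phi=\sum_{j\text{ active}}b_j$, give each active index the weight $w_j=b_j/\Phi$, and run the following round. Pairs of active indices carry the product weight.

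**Enlarging the subspace.** Let $Q_j$ be the orthogonal projector onto the span of $Pp_j(\mathbb R^d)$. It has rank at most $D$, so $\bar Q=\sum_jw_jQ_j$ has trace at most $D$. Put $\tau=1/(1024DR^6)$. Add to $W$ all eigenvectors of $\bar Q$ with eigenvalue greater than $\tau$. This adds at most $D/\tau\le1024R^8$ dimensions.

Let $P'$ be the new projector. Then $P'P=P'$ and $\|P'\bar QP'\|_{\rm op}\le\tau$. Hence

$$\sum_{j,k}w_jw_k\|Q_jP'Q_k\|_F^2=\operatorname{tr}(\bar QP'\bar QP')\le\tau D.$$

Call $(j,k)$ *transversal* if $\|Q_jP'Q_k\|_F\le1/(32R^2)$. By Markov's inequality, the other pairs have total weight at most $R^{-2}$.

A *$j$-vector* is a vector $z=P'u$ with

$$u\in Pp_j(\mathbb R^d),\qquad\|u\|_2\le2b_j,\qquad\|z\|_2\ge b_j/(2R).$$

In particular, $\|u\|_2\le4R\|z\|_2$. If $(j,k)$ is transversal, every $j$-vector $z=P'u$ and $k$-vector $z'=P'u'$ satisfy

$$|\langle z,z'\rangle|=|u^\top Q_jP'Q_ku'|\le\tfrac12\|z\|_2\|z'\|_2.\tag{5}$$

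**Choosing the queries.** Define

$$F(z,z')=\Big\{a:\ \|a\|_2\le10\sqrt n,\quad\langle a,z\rangle>\tfrac1{20}\|z\|_2,\quad\langle a,z'\rangle<-\tfrac1{20}\|z'\|_2\Big\}.$$

Under (5), the angle between $z$ and $z'$ is at least $\pi/3$. A standard Gaussian vector therefore satisfies $\langle a,z\rangle>0>\langle a,z'\rangle$ with probability at least $1/6$. Each margin removes probability at most $1/50$, and the norm restriction removes at most $1/100$. Thus $F(z,z')$ has Gaussian measure at least $1/10$.

Say that $a_1,\dots,a_q$ *separate* $(j,k)$ if they meet $F(z,z')$ for every $j$-vector $z$ and every $k$-vector $z'$. Write $z=P'p_j(\theta)$ and $z'=P'p_k(\theta')$. For fixed $a$, membership in $F(z,z')$ is determined by the signs of four polynomials in $(\theta,\theta')$ of degree at most $2s$. They are $\langle a,z\rangle$, $400\langle a,z\rangle^2-\|z\|_2^2$, and their analogues for $z'$.

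By Facts A.2 and A.3, $q$ independent standard Gaussian vectors fail to separate a given transversal pair with probability at most

$$2\,(64esq/d)^{2d}\,2^{-q/20}.$$

Since $\log R=d\log(8s)$, this is at most $R^{-2}$ for $q=\lceil C\log R\rceil$ with $C$ large enough. Averaging over pairs, we can fix $a_1,\dots,a_q$ such that the unseparated pairs have total weight at most $2R^{-2}$. Ask the sign queries $P'a_1,\dots,P'a_q$, and let $\sigma_1,\dots,\sigma_q$ be the responses.

**Updating the bounds.** An active index $j$ *survives* if some $j$-vector $z$ satisfies

$$\sigma_i\langle a_i,z\rangle\ge-\tfrac1{20}\|z\|_2\quad\text{for all }i\text{ with }\|a_i\|_2\le10\sqrt n.\tag{6}$$

Two surviving indices, equal or not, are never separated. Indeed, if their witnesses satisfy $a_i\in F(z,z')$, then $\sigma_i=1$ contradicts (6) for $z'$, and $\sigma_i=-1$ contradicts it for $z$. The survivors therefore have total weight at most $\sqrt2/R$, whatever the responses are.

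Replace $b_j$ by $b_j/R$ for each active index that does not survive. Unchanged bounds remain valid because $W$ has grown. To check the changed ones, let $j$ be active, and suppose that a consistent $y\in Y$ has $\|y-p_j(\theta)\|_2\le\eta$ and $\|P'y\|_2>b_j/R$, with $b_j$ the old bound. Put $u=Pp_j(\theta)$ and $z=P'u$. By (4) and $b_j>\eta'$,

$$\|u\|_2\le b_j+\eta\le2b_j,\qquad\|z\|_2\ge\frac{b_j}R-\eta\ge\frac{b_j}{2R}\ge200\sqrt n\,\eta.$$

So $z$ is a $j$-vector. Whenever $\|a_i\|_2\le10\sqrt n$,

$$\sigma_i\langle a_i,z\rangle\ge\sigma_i\langle a_i,P'y\rangle-10\sqrt n\,\eta\ge-\tfrac1{20}\|z\|_2.$$

Thus $j$ survives, and its bound was not changed. This proves that (4) is preserved.

**Counting.** Each round multiplies $\Phi$ by at most $(1+\sqrt2)/R\le R^{-1/2}$, since $R\ge8$. Initially $\Phi\le M\sqrt n$, and $\Phi>\eta'$ whenever a round starts. There are therefore at most $1+2\log(M/\eta)/\log R$ rounds. Multiplying by $q$ and by $1024R^8$ gives the query and dimension bounds. ∎

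### B.3 Proof of Lemma 3.2

Let $G$ be the set of vectors $g=\lambda v(\theta)-(1-\lambda)v(\theta')$ with $\|g\|_\infty\ge\alpha$. Put $\delta=\alpha^2/(32\Lambda k^2)$ and $m=4d+2$. The map $(\theta,\theta',\lambda)\mapsto g$ is $3\Lambda$-Lipschitz. Hence $G$ contains a $\delta$-net for the sup norm of size at most $(4\Lambda/\delta)^{2d+1}$.

Let $A$ be an $m\times k$ matrix with independent entries uniform on $[-1/k,1/k]$. Then $\|Ax\|_\infty\le\|x\|_\infty$ for all $x$. For $g\in G$, each coordinate of $Ag$ has density at most $k/(2\alpha)$. The probability that $\|Ag\|_\infty\le2\delta$ at some net point is therefore at most

$$(4\Lambda/\delta)^{2d+1}(2\delta k/\alpha)^{4d+2}=2^{-(2d+1)}<1.$$

So we can fix $A$ with $\|Ag\|_\infty>\delta$ for every $g\in G$.

Write $z(\theta)=Av(\theta)$. Use $2m-1$ sign queries to find a largest element among $\pm z_1,\dots,\pm z_m$, and call the selected linear form $\zeta$. Every consistent $\theta$ has $\zeta(\theta)=\|z(\theta)\|_\infty$. For each $i$, bisect $[-1,1]$ with $\lceil\log(2/\delta)\rceil$ queries of the form $z_i-t\zeta$. This gives an interval $I_i$ of length at most $\delta$ such that $z_i(\theta)\in\zeta(\theta)I_i$ for every consistent $\theta$. The total number of queries is as claimed.

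Let $\theta,\theta'$ be consistent. Choose $\lambda\in[0,1]$ with $\lambda\zeta(\theta)=(1-\lambda)\zeta(\theta')$, and call this value $c\in[0,1]$. Both $\lambda z_i(\theta)$ and $(1-\lambda)z_i(\theta')$ lie in $cI_i$. The corresponding $g$ therefore has $\|Ag\|_\infty\le\delta$, so $g\notin G$. ∎

### B.4 Proof of Theorem 3.3

All sign queries below are realized by Lemma 2.4. Put $L=\log(1/\varepsilon)$, $B=d\log(2ds\Lambda)$ and $\varepsilon_1=\varepsilon/(9D)$. By (3), $\log D\le B$ and $(d/s)\log D\le B$. Also $\log R\le3B$.

**Step 1.** Apply Fact A.5 with $u=\varepsilon_1$, obtaining $M_1$ cubes. On each cube, $f_\theta$ is within $\varepsilon_1$ of the span of at most $D$ Taylor coefficients. For every ordered pair of cubes, apply Fact A.1 to the sum of the two spans. Let $\pi_1,\dots,\pi_n$ be all the policies obtained, adding an arbitrary one if there are none. Then $n\le2DM_1^2$, so $\log n\le C(dL/s+B)$.

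Every function $\lambda f_\theta-(1-\lambda)f_{\theta'}$ is within $\varepsilon_1$ of one of these sums. Consequently,

$$\|\lambda f_\theta-(1-\lambda)f_{\theta'}\|\le\varepsilon_1+4D\big(\|\lambda y(\theta)-(1-\lambda)y(\theta')\|_\infty+\varepsilon_1\big).\tag{7}$$

**Step 2.** Put $\eta=\varepsilon_1/(2400Rn^{3/2})$. Fact A.5 with $u=\eta/\sqrt n$ gives $M$ polynomial pieces that approximate $y$ within Euclidean distance $\eta$. We have

$$\log(\sqrt n/\eta)\le C\big((1+d/s)L+B\big),\qquad\log M\le B+(d/s)\log(\sqrt n/\eta).$$

It follows that

$$\log(RM/\eta)\le C\big((1+d^2/s^2)L+dB\big).\tag{8}$$

Apply Lemma 3.1, whose cost is bounded by (8). Let $k=\dim W$. Then $\log(k+1)\le C(L+B)$, and every consistent $y(\theta)$ is within $\eta'=\varepsilon_1/(6n)$ of $W$.

**Step 3.** Suppose $k\ge1$. Fact A.1 gives a set $I$ of $k$ coordinates with $\|w\|_\infty\le2k\|w_I\|_\infty$ for $w\in W$. Apply Lemma 3.2 to $v=y_I$ with $\alpha=\varepsilon_1/(4k)$. This costs at most $Cd(L+B)$ queries.

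For $\theta,\theta'\in\Theta_N$, take the resulting $\lambda$ and put $g=\lambda y(\theta)-(1-\lambda)y(\theta')$. Since $g$ is within $\eta'$ of $W$ and $k\le n$,

$$\|g\|_\infty\le\eta'+2k(\alpha+\eta')\le3n\eta'+\varepsilon_1/2=\varepsilon_1.$$

If $k=0$, then $\|g\|_\infty\le\varepsilon_1$ for every $\lambda$ without further queries. In either case, (7) gives $\Delta(\theta,\theta')\le9D\varepsilon_1=\varepsilon$. ∎

### B.5 Proof of Theorem 3.4

We first show that linearly many test policies suffice for a finite family. The proof uses the overlapping splits of Indyk (2001).

**Lemma B.1.** *Let $F$ be a family of $m\ge2$ bounded functions on $\Pi$. Let $\ell=\lceil\log m\rceil$ and $u>0$. There is a set of at most $em$ policies such that any two members of $F$ at distance greater than $2\ell^2u$ differ by more than $u$ at one of these policies.*

*Proof.* Define $\beta$ by $2^\beta=1+1/\ell$. We show by induction that $|E|^{1+\beta}-1$ policies suffice for each nonempty subfamily $E$. This proves the lemma because $m^\beta\le e$.

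If $E$ has diameter at most $2\ell^2u$, no policy is needed. Otherwise, at some $\pi$ its values span more than $2\ell^2u$. After negating all functions if necessary, at most half of these values are within $\ell^2u$ of the least value $t_0$. Let $m_i$ count the values that are at most $t_0+iu$. Since $m_0\ge1$ and $(1+1/\ell)^{\ell^2}\ge m$, some $0\le i<\ell^2$ has $m_{i+1}\le2^\beta m_i$.

Use $\pi$ together with the policies for the two nonempty proper subfamilies

$$\{g\in E:g(\pi)\le t_0+(i+1)u\},\qquad\{g\in E:g(\pi)>t_0+iu\}.$$

A pair contained in neither subfamily differs by more than $u$ at $\pi$. Since $m_{i+1}\le|E|/2$, the number of policies is at most

$$m_{i+1}(|E|/2)^\beta+(|E|-m_i)|E|^\beta-1\le|E|^{1+\beta}-1.\qquad∎$$

Now fix a small working accuracy $\omega$. Put $L=\log(1/\omega)$ and $b=\lceil\sqrt L\rceil$. Asymptotic notation refers to $\omega\to0$ and depends only on $d$ and $\Lambda$. By Lemma 2.4, we may query arbitrary thresholds.

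**Test policies.** The return functions have an $\omega$-net with at most $(2\Lambda/\omega)^d$ members. Apply Lemma B.1 to it with $u=3\omega$. We obtain policies $\pi_1,\dots,\pi_n$, where we may assume $1\le n\le e(2\Lambda/\omega)^d$. In this proof, write $y(\theta)=(J_\theta(\pi_i))_{i\in[n]}$. Passing to nearest net points shows that

$$\|y(\theta)-y(\theta')\|_\infty\le\omega\quad\Longrightarrow\quad\|J_\theta-J_{\theta'}\|\le\omega_1,\tag{9}$$

where $\omega_1=O(L^2\omega)$.

**A finer partition.** Put $\delta=\omega2^{-4b}/\sqrt n$ and $\nu=\omega2^{-3b}$. Partition $\Theta_0$ into $M\le(2\Lambda/\delta)^d$ cubes of side at most $\delta/\Lambda$. Then

$$\log M\le(d+d^2/2+o(1))L.\tag{10}$$

Choose $\theta_j$ in cube $j$ and put $p_j=y(\theta_j)$. For $\theta$ in that cube, $\|y(\theta)-p_j\|_2\le\nu2^{-b}$.

Call $a\in\mathbb R^n$ *stable* if $|\langle a,y(\theta)-p_j\rangle|\le\nu$ for every $j$ and every $\theta$ in cube $j$. We claim that, for small $\omega$, a standard Gaussian vector is stable with probability at least $3/4$.

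Divide each cube into $\lceil\sqrt n\rceil^d$ equal subcubes, and choose a point in each. There are $2^{O(L)}$ such points. At each one, the inner product exceeds $\nu/2$ in absolute value with probability at most $2\exp(-2^{2b}/8)$. The union bound therefore tends to zero. Within a subcube, $y$ varies by at most $\delta$ in Euclidean norm. With probability at least $0.99$ we have $\|a\|_2\le10\sqrt n$, and then this variation contributes at most $10\nu2^{-b}\le\nu/2$. This proves the claim.

**Quantile cuts.** Maintain a set of indices $E$, initially $[M]$, and a list $\mathcal L$, initially empty. The invariant is that every consistent $\theta$ either lies in a cube of $E$ or satisfies $\|y(\theta)-p_j\|_2\le\omega$ for some $j\in\mathcal L$. While $E$ is nonempty, do one of the following.

(a) Suppose some $j\in E$ has at least $2^{-2b}|E|$ indices $k\in E$ with $\|p_k-p_j\|_2\le\omega/2$. Add $j$ to $\mathcal L$ and remove all these $k$ from $E$. This preserves the invariant and uses no query.

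(b) Otherwise, less than a $2^{-2b}$ fraction of the ordered pairs in $E^2$ have $\|p_j-p_k\|_2\le\omega/2$. For any other pair and a standard Gaussian $a$,

$$\mathbb P\big(|\langle a,p_j-p_k\rangle|\le\nu\big)\le2\nu/\omega\le2^{-2b}.$$

By Markov's inequality, there is a stable $a$ for which at most a $4\cdot2^{-2b}$ fraction of all ordered pairs satisfy $|\langle a,p_j-p_k\rangle|\le\nu$. Fix this $a$. Every closed interval of length $\nu$ then contains at most $2\cdot2^{-b}|E|$ of the values $\langle a,p_j\rangle$, $j\in E$.

Sort these values and use those of ranks $\lceil i|E|/2^b\rceil$, $1\le i<2^b$, as thresholds. Add $\pm\infty$ as outer thresholds. At most $2^{-b}|E|$ values lie strictly between two consecutive thresholds. With $b$ queries, binary search confines $\langle a,y(\theta)\rangle$ to the closed interval between two consecutive thresholds. Retain only the indices whose values are within $\nu$ of this interval. Stability preserves the invariant, and at most $5\cdot2^{-b}|E|$ indices remain.

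Case (b) occurs at most $1+\log M/(b-\log5)$ times. By (10), it uses at most $(d+d^2/2+o(1))L$ queries in total. Case (a) multiplies $|E|$ by at most $1-2^{-2b}$. The final list therefore has size

$$K\le1+2^{2b}\ln M\le\omega^{-o(1)}.$$

By (9), every consistent $J_\theta$ is within $\omega_1$ of $J_{\theta_j}$ for some $j\in\mathcal L$.

**Selection from the list.** For each unordered pair of distinct listed functions, with difference $g$, choose a policy at which $|g|\ge\|g\|/2$. Let $\varphi$ be the linear combination of evaluations at these policies with independent coefficients uniform on $[-K^{-2},K^{-2}]$. Then $|\varphi(x)|\le\|x\|$ for every bounded function $x$.

For each listed difference $g\ne0$, the variable $\varphi(g)$ has density at most $K^2/\|g\|$. Hence $|\varphi(g)|<\|g\|/K^4$ with probability at most $2/K^2$. There are fewer than $K^2/2$ pairs, so we can fix $\varphi$ with $\|g\|\le K^4|\varphi(g)|$ for all listed differences.

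Search among the midpoints of consecutive values $\varphi(J_{\theta_j})$. After $\lceil\log K\rceil=o(L)$ queries, we have an index $k\in\mathcal L$ such that $\varphi(J_{\theta_k})$ is a nearest listed value to $\varphi(J_\theta)$ for every consistent $\theta$. If $\|J_\theta-J_{\theta_j}\|\le\omega_1$, then $|\varphi(J_{\theta_j}-J_{\theta_k})|\le2\omega_1$. Therefore

$$\|J_\theta-J_{\theta_k}\|\le(1+2K^4)\,\omega_1\le\omega^{1-o(1)}.$$

For any fixed $\iota>0$ and small enough $\varepsilon$, the choice $\omega=\varepsilon^{1+\iota}$ gives diameter at most $\varepsilon$. Since $\iota$ is arbitrary, the theorem follows. ∎

### B.6 Proof of Theorem 3.5

(1) This is the usual pessimism argument. Let $\pi^\star$ be optimal for $\theta^\star$. Then

$$J_{\theta^\star}(\hat\pi_{\rm rob})\ge\min_{\theta\in\Theta_N}J_\theta(\hat\pi_{\rm rob})\ge\min_{\theta\in\Theta_N}J_\theta(\pi^\star)\ge J_{\theta^\star}(\pi^\star)-\varepsilon.$$

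(2) Let $\theta'$ maximize $\|f_\theta\|$ over $\Theta_N$, and let $\pi'$ be optimal for $\theta'$. Fix $\theta\in\Theta_N$ and a minimizing $\lambda$ in (2). If $\lambda\ge1/3$, then for every $\pi$,

$$\lambda\big(f_\theta(\pi)-f_\theta(\pi')\big)\le(1-\lambda)\big(f_{\theta'}(\pi)-f_{\theta'}(\pi')\big)+2\varepsilon\le2\varepsilon.$$

If $\lambda<1/3$, then $\varepsilon\ge(1-2\lambda)\|f_{\theta'}\|\ge\|f_\theta\|/3$. In both cases $f_\theta(\pi)-f_\theta(\pi')\le6\varepsilon$ for all $\pi$. So $\pi'$ has regret at most $12\varepsilon$ throughout $\Theta_N$, and the same holds for $\hat\pi_{\rm reg}$.

(3) Let $g=\lambda f_\theta-(1-\lambda)f_{\theta'}$ satisfy $\|g\|\le\varepsilon$. Evaluating at $\pi^1$ gives $|\lambda-\frac12|\le\varepsilon$. Since $f_\theta=J_\theta/2$,

$$\tfrac14(J_\theta-J_{\theta'})=g-\tfrac12(\lambda-\tfrac12)(J_\theta+J_{\theta'}).$$

The right side has norm at most $2\varepsilon$. Now apply part (1). ∎

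### B.7 Proof of Lemma 4.1

Pad the tree to full depth and cut it at depth $t$. Label each new leaf by the set of outputs below it. The result is a *list tree*: a threshold tree of depth $t$ whose leaves are subsets of $[n]$ of size at most $n/16$. It suffices to bound how often the list reached by $e_i+\xi_{ik}$ contains $i$.

**Gaussian perturbations.** This step follows the relative-entropy method of Arias-Castro et al. (2013). Fix a list tree, and let $\xi\sim\mathcal N(0,v^2I_n)$ with $v^2=64t/n$.

Orthonormalize the query vectors along the path, obtaining $u_1,\dots,u_t$. If a query lies in the span of the earlier $u_r$, use any new orthogonal unit vector. Reveal the real numbers $\langle u_r,y\rangle$. These determine the path, and each $u_r$ is determined by the earlier numbers.

Let $\mathbb P_0$ be their joint law for $y=\xi$, and let $\mathbb P_i$ be their law for $y=e_i+\xi$. Given the past, the $r$-th number has law $\mathcal N(0,v^2)$ under $\mathbb P_0$ and law $\mathcal N(u_r(i),v^2)$ under $\mathbb P_i$. By the chain rule, with relative entropy in nats,

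$$\frac1n\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac1{2v^2n}\sum_{r=1}^t\mathbb E_0\|u_r\|_2^2=\frac1{128}.$$

Pinsker's and Jensen's inequalities bound the average total variation distance by $1/16$. Under $\mathbb P_0$, an independent uniform $i$ belongs to the list with probability at most $1/16$. The average success probability on $e_i+\xi$ is therefore at most $1/8$.

For large $C_1$ we have $\kappa\ge v\sqrt{2\ln(32n)}$, so $\mathbb P(\|\xi\|_\infty>\kappa)\le1/16$. Let $\mu$ be the law of $\xi$ conditioned on $\|\xi\|_\infty\le\kappa$. Under $\mu$, every list tree has average success probability at most $3/16$.

**Finitely many perturbations.** Draw all $\xi_{ik}$ independently from $\mu$. On $nK$ points, affine halfspaces of $\mathbb R^n$ induce at most $(nK+1)^{n+1}$ subsets, by Sauer's lemma. A list tree has fewer than $2^t$ internal nodes, and each of its $2^t$ leaves has at most $2^n$ possible labels. The number $\Gamma$ of success patterns on the labeled points $(i,e_i+\xi_{ik})$ thus satisfies

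$$\ln\Gamma\le2^t\big((n+1)\ln(nK+1)+n\ln2\big)\le3n2^t\log(2nK).$$

By Fact A.4, the expected largest excess of a success frequency over its mean is at most $2\sqrt{6/C_1}$. This is at most $1/16$ for large $C_1$. For some realization of the $\xi_{ik}$, every list tree therefore has success frequency at most $1/4$. ∎

### B.8 Proof of Theorem 4.2

We give one instance for each term in the maximum. Both have a single state, horizon one, and two reference actions with rewards $0$ and $-1$. Policies are distributions over actions, and the DM answers $+1$ at ties.

**The bound $d(d+2s)/(2s^2)$.** Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that is supported inside $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$. Let $\beta\ge1$ bound its derivatives of order at most $s$, viewed as multilinear forms for the sup norm. Put

$$m=\lfloor(10\beta\varepsilon)^{-1/s}\rfloor,\qquad n=m^d,\qquad H=\frac1{2\beta m^s}\ge5\varepsilon,$$

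$$\ell=\big\lfloor(\sqrt n/\log^2n)^{1/s}\big\rfloor,\qquad K=\ell^d,\qquad t=\lfloor\log K-2\log\log n\rfloor.$$

As $\varepsilon\to0$,

$$\log n=\Big(\frac ds+o(1)\Big)\log\frac1\varepsilon,\qquad t=\Big(\frac d{2s}+o(1)\Big)\log n.\tag{11}$$

Since $K\ge2^t\log^2n$ and $\log(2nK)=O(\log n)$, Lemma 4.1 applies for small $\varepsilon$. It gives vectors $\xi_{ik}$ with $\kappa=O(\log n/\sqrt n)$. Thus, for small $\varepsilon$,

$$\kappa\le\min\{(2\ell)^{-s},1/8\}.$$

Divide $\Theta_0$ into $n$ cubes of side $1/m$, with centers $c_i$. Divide the concentric cube of side $1/(2m)$ around $c_i$ into $K$ equal subcubes, with centers $c_{ik}$. Give action $j\in[n]$ the reward

$$r_\theta(j)=H\psi\big(m(\theta-c_j)\big)+H\sum_{i,k}\xi_{ik}(j)\,\psi\big(2m\ell(\theta-c_{ik})\big).\tag{12}$$

The terms of the sum have disjoint supports. Every derivative of (12) of order between $0$ and $s$ therefore has norm at most

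$$H\beta m^s+H\kappa\beta(2m\ell)^s\le1.$$

So Assumption 2.1 holds with $\Lambda=1$.

At $\theta^\star=c_{ik}$, the reward vector is $H(e_i+\xi_{ik})$. A policy that plays action $i$ with probability $p$ has suboptimality at least $H(1-p-2\kappa)$. If it is $\varepsilon$-optimal, then $p>1/2$, so the policy identifies $i$.

Choose $(i,k)$ uniformly. By averaging, we can fix the method's random seed so that it succeeds on at least half of the pairs. Every query is a threshold test on $e_i+\xi_{ik}$. Lemma 4.1 and (11) now give

$$N>t+\lfloor\log(n/16)\rfloor=\Big(\frac ds\Big(1+\frac d{2s}\Big)+o(1)\Big)\log\frac1\varepsilon .$$

**The bound $d/2$.** Take actions $x\in[0,1]^d$ with $r_\theta(x)=1-\|x-\theta\|_2^2/(2d)$. Assumption 2.1 holds for every $s$ with $\Lambda=1$. Given an output policy, move its mass on the reference actions to $x=0$. This cannot reduce its return. Let $\bar x$ be the mean action of the resulting policy.

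By Jensen's inequality, $\varepsilon$-optimality implies $\|\bar x-\theta^\star\|_2^2\le2d\varepsilon$. Each output is thus successful on a set of parameters of volume at most $(8d\varepsilon)^{d/2}$. For each random seed there are at most $2^N$ outputs. Averaging over uniform $\theta^\star$ gives $2^N(8d\varepsilon)^{d/2}\ge1/2$, which is the required bound. ∎

### B.9 Proof of Proposition 4.3

Use (12) without the sum, and take $\theta^\star=c_i$ with $i$ uniform. The reward vector is then $He_i$. Fix the random seed, and run the method with the responses produced by the zero reward vector on $[n]$, stopping after at most $N$ queries. This run involves at most $kN$ actions.

If $i$ is not among them, the actual run is identical. Its output gives probability greater than $1/2$ to at most one action. The success probability is therefore at most $(kN+1)/n$. Hence $N\ge(n/2-1)/k$, and $n$ is of order $\varepsilon^{-d/s}$ for fixed $d$ and $s$. ∎
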